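# Bias, pointwise rates and averaging for multivariate isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic least squares is a standard tuning-free regression method, and its level sets are the empirical risk minimizers over monotone classifiers. In dimension $d\ge2$ its worst-case global error is $n^{-1/(2d)}$ up to logarithms. The pointwise rate $n^{-1/(d+2)}$ has been established only for a different, block-based estimator. We consider points where the regression function is smooth and strictly increasing, and show that the bias of the fitted decision boundary is $O(n^{-1/d})$, with an extra logarithm for $d=2$. We deduce that least squares itself attains the pointwise rate $n^{-1/(d+2)}$ in every dimension, with no logarithmic factor. Averaging boundaries fitted on disjoint parts of a sample of size $N$ gives a polynomially faster rate. In the plane it improves $N^{-1/4}$ to the minimax rate $N^{-1/3}$, up to logarithms, and resampling the local boundaries yields valid confidence intervals.

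## 1 Introduction

Monotonicity in several covariates is a natural constraint in risk scoring, dose-response modelling and the calibration of forecasts (Robertson et al., 1988; Henzi et al., 2021). We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$ with
$$\mathbb E[Y_i\mid X_i]=f^*(X_i),$$
where $f^*$ is nondecreasing in each coordinate and $X_i$ has an unknown density $\pi$. The classical estimator is least squares over all monotone functions. For binary labels, thresholding it at $1/2$ minimizes the empirical zero-one risk over all monotone classifiers.

For $d=1$ its pointwise error is of order $n^{-1/3}$ (Brunk, 1970). For $d\ge2$, consistency goes back to Hanson et al. (1973) and Robertson and Wright (1975), while the sharp known rates are global. The worst-case $L_2$ error is $n^{-1/(2d)}$ up to logarithms (Chatterjee et al., 2018; Han et al., 2019; Han, 2021).

Pointwise theory has instead been developed for the block estimator of Fokianos et al. (2020), which replaces upper and lower sets by rectangles. It has the locally minimax rate $n^{-1/(d+2)}$ at points with positive partial derivatives (Han and Zhang, 2020). To our knowledge, it has remained open whether least squares attains this rate. The difficulty is that upper sets do not form a Donsker class. For $d\ge3$ a monotone boundary can fit the noise at about $n^{1-1/d}$ observations, and charging all of this overfitting to the estimation error gives only $n^{-1/(2d)}$. Kur et al. (2023) show that for least squares over convex classes, the obstruction to optimal rates lies in the bias.

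Bias also limits divide and conquer methods, which average estimators computed on disjoint subsamples (Zhang et al., 2013). In problems with slow rates, averaging can be more accurate than pooling the data. This was shown for univariate isotonic regression by Banerjee et al. (2019) and for finite-dimensional cube root estimators by Shi et al. (2018). Dai et al. (2020) bound the univariate isotonic bias sharply up to logarithms. In all these works a level set is described by finitely many parameters. For $d\ge2$ it is an entire random surface.

Our main contribution is a bound on the bias of this surface at a given point. The bound is of order $n^{-1/d}$, the square of the global rate, with a logarithm for $d=2$. From it we obtain the pointwise rate $n^{-1/(d+2)}$ for least squares, faster rates for an averaged estimator, and bootstrap confidence intervals in the plane.

The proof compares the fitted surface with a random barrier whose law is exactly stationary. Barriers built from symmetries of a Poisson process have been used for convex hull peeling and nondominated sorting (Calder and Smart, 2020; Cook and Calder, 2022). Shift invariance of a random optimization problem underlies the work of Groeneboom (1989), and is known in physics as statistical tilt symmetry.

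### 1.1 Notation

Throughout, $d\ge2$ and $n\ge2$. We write $x=(x',x_d)$ and order vectors coordinatewise. A set $U$ is *upper* if $x\in U$ and $y\ge x$ imply $y\in U$. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $[v]_\kappa$ is $v$ clipped to $[-\kappa,\kappa]$. For a random variable, $\|\cdot\|_q$ is its $L_q$ norm. We put
$$h_n=n^{-1/(d+2)},\qquad \gamma_n=\begin{cases}n^{-1/2}\log n,&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
Positive constants $c,C$ may change between occurrences. They depend only on $d$, on the constant $K$ of Section 3.1, and on any parameter shown as a subscript.

## 2 The algorithm

On a sample of size $n$, the least squares estimator is
$$\hat f\in\arg\min_{f\text{ monotone}}\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
Its values at the design points are unique. Elsewhere we use any fixed measurable rule that gives a monotone function with values between $\min_iY_i$ and $\max_iY_i$.

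For every $t$, the set $\hat U_t=\{\hat f>t\}$ solves the weighted classification problem
$$\max_{U\text{ upper}}\ \sum_{i=1}^n(Y_i-t)\,1_U(X_i).\tag{1}$$
Its boundary is
$$\hat g_t(x')=\inf\{y\in[0,1]:(x',y)\in\hat U_t\},$$
with the value $1$ if the set is empty. The function $g^*_t$ is defined in the same way from $\{f^*>t\}$.

Given $N=nP$ observations, split them into $P$ parts of size $n$. Compute the boundary $\hat g_{p,t}$ on each part and set
$$\bar g_t=\frac1P\sum_{p=1}^P\hat g_{p,t},\qquad \bar f(x)=\sup\{t:\bar g_t(x')<x_d\}.$$
Then $\bar g_t$ is again the boundary of a monotone classifier, and $\bar f$ is monotone.

To quantify uncertainty we resample the local estimators, as Volgushev et al. (2019) do for quantile regression and Avanesov (2020) does for kernel ridge regression. Fix $t$ and $x'$. Let $\bar g^\flat$ be the mean of $P$ draws with replacement from $\{\hat g_{p,t}(x')\}_{p\le P}$, and let $r^\flat_\beta$ be the conditional $\beta$-quantile of $|\bar g^\flat-\bar g_t(x')|$. The confidence interval is $\bar g_t(x')\pm r_\beta^\flat$.

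**Remark 1.** The averaging is over boundaries, not over the values of the local regression estimates. Our bias bound concerns the former.

## 3 Theoretical analysis

### 3.1 Assumptions

Fix $K\ge2$. The first assumption covers both regression and classification.

**Assumption 1 (Responses).** The function $f^*$ is monotone and $\pi\le K$. Given $X=x$, the response has law $Q_{f^*(x)}$, where either

- $Q_a=\mathcal N(a,\sigma^2)$, with $1/K\le\sigma\le K$ and $|f^*|\le K$; or
- $Q_a=\mathrm{Bernoulli}(a)$, with $1/K\le f^*\le1-1/K$.

The second assumption is local. Away from the point of interest, $f^*$ may have jumps and flat parts, and $\pi$ may vanish.

**Assumption 2 (Regularity at $x^\circ$).** The cube $\{|x-x^\circ|_\infty\le1/K\}$ lies in $[0,1]^d$. On this cube, $f^*$ and $\pi$ are twice continuously differentiable, with first and second partial derivatives bounded by $K$ in absolute value. Moreover, $\pi\ge1/K$ and $\partial_if^*\ge1/K$ there for every $i$.

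Let $t^\circ=f^*(x^\circ)$. We write $\hat g$, $\bar g$ and $g^*$ for the boundaries at level $t^\circ$ evaluated at $(x^\circ)'$. Thus $g^*=x_d^\circ$.

### 3.2 Theoretical results

We begin with the bias of a single empirical risk minimizer.

**Theorem 1.** Under Assumptions 1 and 2,
$$|\mathbb E\hat g-g^*|\le C\gamma_n,\qquad \mathbb E(\hat g-g^*)^2\le C\gamma_n .$$
This holds for every measurable choice of a maximizer in (1).

The proof is in Appendix A. Coordinatewise increasing maps preserve problem (1). We choose one that bends the true level surface strictly to one side of a hyperplane. Near $x^\circ$, the weighted data are then dominated by a Poisson model that is invariant under translations along this hyperplane. In that model the mean height at one point equals the mean height averaged over the surface. Shifting the model vertically bounds the latter by an empirical process of order $\gamma_n$.

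The bias bound leads to the pointwise rate of least squares.

**Theorem 2.** Under Assumptions 1 and 2,
$$\|\hat f(x^\circ)-f^*(x^\circ)\|_4\le Cn^{-1/(d+2)},\qquad \|\hat g-g^*\|_3\le Cn^{-1/(d+2)} .$$

Monotonicity places $\hat f(x^\circ)$ between averages of $\hat f$ over two cubes of side $h_n$. In Appendix B we control the fluctuations of these averages by the Efron–Stein inequality and locate their means by Theorem 1.

Since $\gamma_n$ is polynomially smaller than $h_n$, averaging improves the bound.

**Theorem 3.** Under Assumptions 1 and 2, for all $P\ge1$ and $0<u\le c$,
$$\mathbb E(\bar g-g^*)^2\le C\Big(\frac{h_n^2}P+\gamma_n^2\Big),\qquad \mathbb P\{|\bar f(x^\circ)-f^*(x^\circ)|>u\}\le\frac C{u^2}\Big(\frac{h_n^2}P+\gamma_n^2\Big).$$
With $P\asymp h_n^2/\gamma_n^2$, both estimators converge at the rate
$$(\log N/N)^{1/3}\ \text{ for }d=2,\qquad N^{-\frac{d+2}{d^2+2d+4}}\ \text{ for }d\ge3 .$$

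The exponent exceeds $1/(d+2)$ in every dimension. In low dimensions we also have lower bounds.

**Proposition 1.** Impose Assumptions 1 and 2.

(a) If $d\in\{2,3\}$ and $n\ge C$, then $\operatorname{Var}\hat g\ge c/(n\gamma_n^{d/2})$.

(b) Let $d=2$ and $N\ge C$. There is $K_1=K_1(K)$ such that every estimator of $g^*_{t^\circ}((x^\circ)')$ from $N$ observations has root mean squared error at least $cN^{-1/3}$ for some model that satisfies the assumptions with constant $K_1$.

So in the plane, for every admissible model, the pooled minimizer has root mean squared error $N^{-1/4}$ up to logarithms. The average attains the minimax rate $N^{-1/3}$ up to a logarithm. It follows that the exponent of the bias bound is sharp for $d=2$, since a better one would let averaging contradict (b). For $d=3$, averaging gives $N^{-5/19}$, while the pooled error is at least $cN^{-1/4}$.

The variance lower bound also justifies the bootstrap.

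**Theorem 4.** Let $d=2$ and $\beta\in(0,1)$. Suppose that $n\to\infty$ and
$$\log^3n\ll P\ll\sqrt n/\log^3n .$$
Then $\mathbb P\{|\bar g-g^*|\le r^\flat_\beta\}\to\beta$, uniformly over models satisfying Assumptions 1 and 2.

The last three results are proved in Appendix C.

## 4 Conclusion and future work

At regular points, the overfitting of isotonic least squares displaces the fitted boundary by only $O(\gamma_n)$ on average. As a result, least squares matches the pointwise rate of the block estimator, and averaging local fits exploits second-order smoothness.

We have not determined the exact pointwise rate of least squares for $d\ge3$, and it may be faster than $n^{-1/(d+2)}$. For $d\ge3$, the bound of Theorem 3 does not reach the rate $N^{-2/(d+4)}$ of kernel smoothing. The proofs also use random design and a response law determined by $f^*(x)$. Lattice designs and general heteroscedastic noise are not covered.

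## Appendix A. Proof of the bias bound

Assumptions 1 and 2 are in force in Appendices A–D. We take $n\ge C$, since otherwise the upper bounds hold after enlarging the constants. In this appendix $t=t^\circ$.

### A.1 A stationary barrier

Call a subset of $\mathbb R^d$ *periodic* if it is invariant under the lattice $\{k\in\mathbb Z^d:\sum_ik_i=0\}$. A fundamental domain of this lattice is $\mathcal F=[-\frac12,\frac12)^{d-1}\times\mathbb R$.

Let $\rho=1/(4K)$, $\tau\in[0,\rho/2]$ and $s=s(z)=\tau+\sum_iz_i$. Take continuously differentiable functions $b$ and $\lambda$ on $\mathbb R$ such that
$$b(s)=s\ \text{ for }|s|\le\rho,\qquad |b|\le2\rho,\qquad 0\le b'\le1,$$
$$\lambda(0)\ge c,\qquad|\lambda'|\le C\lambda,\qquad0<\lambda(s)\le Ce^{-|s|}.\tag{2}$$
Let $\eta$ be a Poisson process on $\mathcal F\times\mathbb R$ with the finite intensity
$$\Lambda(dz,dy)=n\lambda(s)\,dz\;Q_{t+b(s)}(dy).$$
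Write $w=y-t$ and $\mu_\eta=\sum_{(z,y)\in\eta}w\,\delta_z$.

Consider the periodic upper sets that maximize $\mu_\eta$. They are closed under finite unions, because $\mu_\eta(U\cup U')+\mu_\eta(U\cap U')=\mu_\eta(U)+\mu_\eta(U')$. As there are finitely many atoms, the union $V$ of all maximizers is itself a maximizer. Define its height by
$$H(z')=\inf\{s(z',z_d):(z',z_d)\in V\}\in[-\infty,\infty].$$
A translation by $v$ with $\sum_iv_i=0$ preserves the order, the function $s$ and the law of the periodic extension of $\eta$. Hence every $H(z')$ has the same law as $H:=H(0)$.

**Lemma 1.** Fix $\kappa\in(0,\rho]$. With probability at least $1-C_\kappa\gamma_n$,
$$\{s\ge\kappa\}\subset V\subset\{s>-\kappa\}.\tag{3}$$
Moreover, $\mathbb E[H]_\kappa^2\le C\gamma_n$ and $|\mathbb E[H]_\kappa|\le C_\kappa\gamma_n$.

*Proof.* Split $\mathcal F$ into the unit cubes $\{k\le z_d<k+1\}$. On the $k$-th cube the location intensity is at most $Cne^{-|k|}$. Summing the bound of Lemma 6 over $k$ gives, for any $\phi$ with $|\phi(z,y)|\le C(1+y^2)$,
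$$\mathbb E\sup_{U\text{ upper}}\Big|\int\phi\,1_U(z)\,d(\eta-\Lambda)\Big|\le Cn\gamma_n .\tag{4}$$

*Second moment.* Define the excess risk
$$\mathcal E=\int_{\mathcal F}(1_{\{s>0\}}-1_V)\,(\lambda b)(s)\,dz=\int_{[-\frac12,\frac12)^{d-1}}G(H(z'))\,dz',\qquad G(v)=\int_0^v\lambda b .$$
Since $\mu_\eta(V)\ge\mu_\eta(\{s>0\})$, inequality (4) with $\phi=w$ gives $\mathbb E\mathcal E\le C\gamma_n$. By (2), $G(v)\ge c\min(v^2,1)$. Stationarity then yields $\mathbb E[H]_\kappa^2\le C\gamma_n$.

*The inclusions.* If the first inclusion in (3) fails, some $z\notin V$ has $s(z)=\kappa$. The cube $z-[0,\kappa/(2d)]^d$ then lies outside $V$, and by periodicity $\mathcal E\ge c_\kappa$. The second inclusion is treated in the same way. Markov's inequality gives (3).

*First moment.* Let $F(\eta)=\mu_\eta(V)$. Let $\xi(z,y)$ be the derivative in $z_d$ of the log-density of $\Lambda$. In both response models $|\xi|\le C(1+|y|)$, and $\int\xi\,d\Lambda=0$.

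Shifting all atoms by the same amount in the last coordinate does not change $F$. Condition on the number of atoms and differentiate the expectation of $F$ with respect to this shift. We obtain
$$\mathbb E\Big[F(\eta)\sum_{\zeta\in\eta}\xi(\zeta)\Big]=0 .$$
The differentiation is justified because $|F|\le\sum|w|$, and for shifts of size at most one the likelihood ratio of an atom is at most $e^{C(1+|y|)}$. The Mecke formula and $\int\xi\,d\Lambda=0$ now give
$$\int\xi(\zeta)\,\mathbb E\big[F(\eta+\delta_\zeta)-F(\eta)\big]\,\Lambda(d\zeta)=0.\tag{5}$$

Let $V^\zeta$ be the largest maximizer after the atom $\zeta=(z,y)$ is added. Optimality of $V$ and of $V^\zeta$ implies
$$0\le F(\eta+\delta_\zeta)-F(\eta)-w1_V(z)\le w\big(1_{V^\zeta}(z)-1_V(z)\big).$$
Insert this in (5), and apply the Mecke formula again and then (4):
$$\Big|\mathbb E\int w\xi1_V\,d\Lambda\Big|\le\int w|\xi|\,\mathbb E\big[1_{V^\zeta}(z)-1_V(z)\big]\,d\Lambda=\mathbb E\int w|\xi|\,1_V\,d(\eta-\Lambda)\le Cn\gamma_n .$$

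On the left side, integration over $y$ gives the density $n(\lambda b)'(s)$. Integration over $z_d$ then gives $-n(\lambda b)(H(z'))$, where $(\lambda b)(\pm\infty)=0$. By stationarity, $|\mathbb E(\lambda b)(H)|\le C\gamma_n$. Finally,
$$|(\lambda b)(v)-\lambda(0)[v]_\kappa|\le C_\kappa[v]_\kappa^2\quad\text{for all }v,$$
and the second moment bound completes the proof. ∎

### A.2 Dominating the sample

Let $\mu=\sum_{i\le n}(Y_i-t)\delta_{X_i}$.

**Lemma 2.** There are a constant $r\in(0,\rho/(2d)]$ and a map $z\mapsto x(z)$ from $D=[-r,r]^d$ onto a box inside $\{|x-x^\circ|_\infty\le1/(2K)\}$ with the following properties.

1. Each $x_i$ is a strictly increasing function of $z_i$ alone, with first two derivatives bounded by $C$, and $x(0)=x^\circ$.
2. On $D$ we have $f^*(x(z))-t\le\sum_iz_i-|z|^2$.
3. Identify $D$ with its image. The sample can be coupled with a barrier having $\tau\le C\gamma_n$ so that, with probability at least $1-2/n$, we have $\mu\le\mu_\eta$ as signed measures on $D$.

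*Proof.* We first record a property of the response laws. There is $c_0=c_0(K)>0$ such that, for $v\ge0$ and $a\le a'$ within $2\rho$ of $t$,
$$Q_{a'}(w>v)\ge e^{c_0(a'-a)}Q_a(w>v),\qquad Q_{a'}(w<-v)\le e^{-c_0(a'-a)}Q_a(w<-v).\tag{6}$$
For Bernoulli responses, differentiate $\log a$ and $\log(1-a)$. For Gaussian responses, use that the normal hazard rate is bounded away from zero on $[-C,\infty)$.

*Change of coordinates.* Put $\alpha_i=1/\partial_if^*(x^\circ)$ and $\beta_i=\alpha_i\,\partial_i\log\pi(x^\circ)$, and set
$$x_i=x_i^\circ+\alpha_i\int_0^{u_i}e^{-\beta_iv}\,dv .$$
In the coordinates $u$, the gradient of $f^*$ at zero is $\mathbf 1$ and the gradient of the design density $\pi_1$ at zero vanishes. Thus, for $|u|\le c$,
$$\Big|f^*-t-\sum_iu_i\Big|\le C_1|u|^2,\qquad|\log\pi_1(u)-\log\pi_1(0)|\le C_1|u|^2 .$$

Next set $u_i=(1-e^{-Mz_i})/M$, where $M=4(1+4C_1+4C_1/c_0)$. For $|z_i|\le1/M$ we have $|u_i|\le2|z_i|$ and $u_i\le z_i-Mz_i^2/4$. The Jacobian is exactly $\exp(-M\sum_iz_i)$. For a small enough constant $r$, on $D$ we have $|f^*-t|\le2\rho$ and
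$$f^*-t\le\sum_iz_i-\Big(1+\frac{4C_1}{c_0}\Big)|z|^2,\qquad\Big|\log\frac{\pi_2(z)}{\pi_1(0)e^{-M\sum_iz_i}}\Big|\le4C_1|z|^2,\tag{7}$$
where $\pi_2$ is the design density in the coordinates $z$. This proves claims 1 and 2.

Let $\epsilon=4\sqrt{\log n/n}$ and $\tau=\epsilon/c_0$. Take $\lambda(s)=\pi_1(0)e^{-M(s-\tau)}$ for $|s|\le\rho$, and extend it so that (2) holds. Note that $|s|\le\rho$ on $D$.

*Poissonization.* Realize the sample as the first $n$ arrivals of a unit-rate Poisson stream of observations. Keep the observations with $w>0$ that arrive by time $ne^\epsilon$, and those with $w<0$ that arrive by time $ne^{-\epsilon}$. They form a Poisson process, with signed measure $\tilde\mu$. By the Chernoff bound, the $n$-th arrival falls between these two times with probability at least $1-2/n$. On that event $\mu\le\tilde\mu$.

*Coupling.* By (7), on $D$ we have $c_0(t+s-f^*)\ge\epsilon+|\log(\pi_2/\lambda(s))|$. So (6) gives, for $v\ge0$,
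$$e^{\epsilon}\pi_2\,Q_{f^*}(w>v)\le\lambda(s)Q_{t+s}(w>v),\qquad e^{-\epsilon}\pi_2\,Q_{f^*}(w<-v)\ge\lambda(s)Q_{t+s}(w<-v).$$
Multiplied by $n$, these are the tail intensities of the weights of $\tilde\mu$ and $\mu_\eta$.

Positive weights with tail intensity $T(z,v)$ can be generated from a unit Poisson process on $D\times(0,\infty)$, by giving the atom $(z,q)$ the weight $\inf\{v\ge0:T(z,v)\le q\}$. Use one such process for the positive weights of both measures, and an independent one for the absolute values of the negative weights. Then $\tilde\mu\le\mu_\eta$ on $D$. Generate $\eta$ independently outside $D$, and glue this coupling to the preceding one along $\tilde\mu$. ∎

### A.3 Comparison

**Lemma 3.** Let $U$ be a maximizer in (1). If $\mu\le\mu_\eta$ on $D$ and $U\cap\partial D\subset V$, then $U\cap D\subset V$.

*Proof.* Let $R=(U\cap D)\setminus V$.

The set $U\setminus R$ is upper in $[0,1]^d$. Otherwise there are $x\in U\setminus R$ and $y\in R$ with $x\le y$. If $x\in D$, then $x\in V$. If $x\notin D$, the segment from $x$ to $y$ meets $U\cap\partial D\subset V$. In both cases $y\in V$, a contradiction. Optimality of $U$ therefore gives $\mu(R)\ge0$, and hence $\mu_\eta(R)\ge0$.

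The set $V\cup R$ is upper in $\mathbb R^d$. Indeed, let $x\in R$ and $y\ge x$. If $y\in D$, then $y\in U\cap D\subset V\cup R$. Otherwise the segment from $x$ to $y$ meets $U\cap\partial D\subset V$, so $y\in V$.

The union of the lattice translates of $V\cup R$ is thus a periodic upper set. Its value is $\mu_\eta(V)+\mu_\eta(R)$, so it is a maximizer. Since $V$ is the largest maximizer, $R$ is empty. ∎

*Proof of Theorem 1.* Let $U$ be the chosen maximizer and let $\kappa=r^2/2$. For $n\ge C$ we have $\tau\le\kappa$. By Lemmas 1, 2 and 7, the following hold together with probability at least $1-C\gamma_n$: the inclusions (3), the inequality $\mu\le\mu_\eta$ on $D$, and the inequality $f^*\ge t-\kappa$ on $U\cap D$.

On this event, claim 2 of Lemma 2 shows that every $z\in U\cap\partial D$ has $s(z)\ge r^2-\kappa=\kappa$. Such points lie in $V$, so Lemma 3 gives $U\cap D\subset V$.

On the line $z'=0$, write $x_d=g^*+\psi(z_d)$. The points of this line with $-r\le z_d<H-\tau$ lie outside $V$, and therefore outside $U$. Since $|H|\le\kappa$ on our event,
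$$\hat g-g^*\ge\psi([H]_\kappa-\tau).$$
We have $|\psi(v)-\psi'(0)v|\le Cv^2$, and $|\hat g-g^*|\le1$ always. Lemma 1 therefore gives
$$\mathbb E(\hat g-g^*)\ge-C\gamma_n,\qquad\mathbb E(\hat g-g^*)_-^2\le C\gamma_n .$$

For the opposite bounds, reflect the model. Replace $X$ by $\mathbf 1-X$, and replace $Y$ by $-Y$ in the Gaussian case or by $1-Y$ in the Bernoulli case. The assumptions are preserved. The reflected complement of $U$ is a maximizer at the reflected level, and its boundary is $1-\hat g$. ∎

## Appendix B. Proof of the pointwise rate

Write $h=h_n$, $L=K+2$ and $\tilde f=[\hat f]_L$. For $|\delta|\le1/(4K)$, a subscript $\delta$ refers to the model with regression function $f^*+\delta$. These models satisfy the assumptions with constant $2K$ at every point within sup-distance $1/(2K)$ of $x^\circ$.

For $|x-x^\circ|_\infty\le1/(4K)$, let $J=[x,x+h\mathbf 1]$ and $\nu=n\,\mathbb P\{X\in J\}$, so that $\nu\asymp h^{-2}$. Define
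$$T=\sum_i1_J(X_i)\tilde f(X_i),\qquad A=T/\nu,\qquad S=L\Big|\nu^{-1}\sum_i1_J(X_i)-1\Big| .$$
Monotonicity and the binomial moment bound give
$$\tilde f(x)-S\le A\le\tilde f(x+h\mathbf 1)+S,\qquad\|S\|_4\le Ch.\tag{8}$$
By Fact 1 of Appendix E, the law of $A$ is stochastically increasing in $\delta$.

**Lemma 4.** For every $\theta\in\mathbb R$,
$$\operatorname{Var}_\delta A\le Ch^2\big(1+\partial_\delta\mathbb E_\delta A\big),$$
$$\operatorname{Var}_\delta\big[(A-\theta)_+^2\big]\le Ch^2\big(h^4+\mathbb E_\delta(A-\theta)^2+\partial_\delta\mathbb E_\delta(A-\theta)_+^3\big).$$

*Proof.* Let $T_j(y)$ be the value of $T$ when $Y_j$ is replaced by a real number $y$. By Fact 1, $T_j$ is nondecreasing and 1-Lipschitz. Let $T^{(j)}$ and $\hat f^{(j)}$ be computed without observation $j$, and put $y_0=[\hat f^{(j)}(X_j)]_L$.

Adding the observation $(X_j,y_0)$ leaves the clipped fit unchanged at all other design points. If no clipping occurs in $y_0$, this is clear, because $\hat f^{(j)}$ remains optimal. Suppose $\hat f^{(j)}(X_j)>L$. At every level $t<L$, the new point has positive weight and already lies in the maximizer $\{\hat f^{(j)}>t\}$. The new maximizers are then the old ones that contain $X_j$. By Fact 1, the level sets for $t<L$ are unchanged on the other design points, and hence so is the clipped fit. The case $\hat f^{(j)}(X_j)<-L$ follows by reflection. Consequently,
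$$|T_j(y_0)-T^{(j)}|\le L\,1_J(X_j).\tag{9}$$

Let $\chi$ be continuously differentiable, let $\Psi'=(\chi')^2$, and put $k=(\Psi\circ T_j)'\ge0$. Since $0\le T_j'\le1$, the Cauchy–Schwarz inequality gives
$$\big(\chi(T_j(Y))-\chi(T_j(y_0))\big)^2\le|Y-y_0|\,\Big|\int_{y_0}^Yk\Big| .$$
For $Y\sim Q_a$ with $a=f^*(X_j)+\delta$, the expectation of the right side is at most $C\,\partial_a\int\Psi\circ T_j\,dQ_a$. We check this in the two models.

- In the Bernoulli case, $y_0\in[0,1]$ and the derivative equals $\int_0^1k$.
- In the Gaussian case, the derivative equals $\int k\varphi_a$, where $\varphi_a$ is the density of $Q_a$. For $v>y_0$,
$$\mathbb E[(Y-y_0)1_{\{Y>v\}}]=\sigma^2\varphi_a(v)+(a-y_0)\mathbb P\{Y>v\}\le C\varphi_a(v),$$
because $|a-y_0|\le C$. The case $v<y_0$ is symmetric, and Fubini's theorem gives the bound.

Summing these derivatives over $j$ and taking expectations gives $\partial_\delta\mathbb E_\delta\Psi(T)$. Now apply the Efron–Stein inequality, (9), and the independence of $X_j$ and $T^{(j)}$:
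$$\operatorname{Var}_\delta\chi(T)\le C\,\partial_\delta\mathbb E_\delta\Psi(T)+C\nu\,\mathbb E_\delta\sup_{|v|\le L}\chi'(T^{(1)}+v)^2 .$$
Take $\chi(v)=v$ and then $\chi(v)=(v-\nu\theta)_+^2$. In the second case use $|T-T^{(1)}|\le|Y_1|+2L$. Dividing by $\nu^2$ and by $\nu^4$, respectively, proves the two claims. ∎

Let $\ell=1/\log^2n$. For $0\le k\le\lceil\log_2n\rceil$ define
$$B_k=\Big\{(x,\delta):\max(|x-x^\circ|_\infty,|\delta|)\le\frac1{4K}-2k\ell\Big\},\qquad a_k=\sup_{(x,\delta)\in B_k}\|\tilde f(x)-f^*(x)-\delta\|_{4,\delta}.$$
For $n\ge C$, all these sets contain $(x^\circ,0)$.

**Lemma 5.** We have $a_0\le C\gamma_n^{1/4}$ and $a_{k+1}\le a_k/2+Ch$.

*Proof.* Let $u\le1/(4K^2)$. An error exceeding $u$ at $x$ forces a boundary error of at least $u/K$ at $x'$, at one of the levels $f^*(x)+\delta\pm u$. By Theorem 1, this has probability at most $C\gamma_n/u^2$. Since $\tilde f$ is bounded, integration gives $a_0^4\le C\gamma_n$.

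Fix $(x,\delta)\in B_{k+1}$. Put $a=\max(a_k,h)$ and $\theta=f^*(x)+\delta$. As $a=o(\ell)$, all points and models used below lie in $B_k$.

*Choice of a nearby model.* By (8), $\|A-\theta\|_{4,\delta'}\le Ca$ for every $\delta'\in[\delta,\delta+a/12]$. On this interval, the function
$$\delta'\mapsto\mathbb E_{\delta'}A+a^{-2}\,\mathbb E_{\delta'}(A-\theta)_+^3$$
is a sum of two nondecreasing functions and varies by at most $Ca$. So its derivative is at most $C$ at some $\delta'$. We work in that model until the last step of the proof. Lemma 4 gives
$$\operatorname{Var}A\le Ch^2,\qquad\operatorname{Var}\big[(A-\theta)_+^2\big]\le Ch^2a^2.\tag{10}$$

*The mean of $A$.* Let $m=\mathbb EA-f^*(x)-\delta'$, so that $m\le Ca$. We claim that
$$m\le a/12+Ch.\tag{11}$$
We may assume that $m>a/12$ and that $m/h$ exceeds a large constant.

Put $x_1=x+h\mathbf 1$ and $t=f^*(x)+\delta'+m/2$. Let $\Xi$ be $\hat g_t(x_1')$ minus the true boundary at this level and position. Let $E=\{\hat f(x_1)\le t\}$. By (8), (10) and Chebyshev's inequality,
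$$q:=\mathbb P(E)\le Ch^2/m^2\le1/2 .$$
We have $t-f^*(x_1)-\delta'\ge m/4$, so $\Xi\le-m/(4K)$ outside $E$.

For $u\le\ell$, the event $\{\Xi>u\}$ forces $\tilde f$ to err by at least $u/K$ at the point lying $u$ above the true boundary. Its probability is therefore at most $Ca^2/u^2$. For $u>\ell$, Theorem 1 bounds the probability by $C\gamma_n/u^2$. Hence
$$\mathbb E[\Xi_+1_E]\le\int_0^\infty\min(q,\mathbb P\{\Xi>u\})\,du\le Ca\sqrt q+C\gamma_n/\ell\le Ch,$$
where we used $a<12m$ and $\gamma_n/\ell\le Ch$. The bias bound of Theorem 1 now gives
$$-C\gamma_n\le\mathbb E\Xi\le-m/(8K)+Ch .$$
Thus $m\le Ch$, which proves (11).

*Conclusion.* By (10) and (11), $\|(A-\theta)_+\|_2\le a/6+Ch$. Therefore
$$\|(A-\theta)_+\|_4\le a/6+Ch+C\sqrt{ha}\le a/4+Ch .$$
By stochastic monotonicity, the same bound holds in the model $\delta\le\delta'$. Then (8) gives $\|(\tilde f(x)-\theta)_+\|_{4,\delta}\le a/4+Ch$. Reflection leaves $a_k$ unchanged and gives the same bound for the negative part. Adding the two bounds completes the proof. ∎

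*Proof of Theorem 2.* Iterating Lemma 5 for $\lceil\log_2n\rceil$ steps gives $\|\tilde f(x^\circ)-f^*(x^\circ)\|_4\le Ch$. Lemma 7 at the levels $\pm L$ shows that $\hat f(x^\circ)\ne\tilde f(x^\circ)$ with probability at most $Ce^{-cn}$. Since $|\hat f|\le\max_i|Y_i|$, the Cauchy–Schwarz inequality removes the clipping.

Apply this bound at the points $((x^\circ)',g^*\pm u)$ for $u\le1/(2K)$. It gives $\mathbb P\{|\hat g-g^*|>u\}\le Ch^4/u^4$. After enlarging $C$, the same holds for all $u\le1$. Integration gives $\mathbb E|\hat g-g^*|^3\le Ch^3$. ∎

## Appendix C. Averaging and bootstrap validity

*Proof of Theorem 3.* The local boundaries are i.i.d., so
$$\mathbb E(\bar g-g^*)^2=\operatorname{Var}(\hat g)/P+(\mathbb E\hat g-g^*)^2 .$$
Theorems 1 and 2 give the first bound. With a larger constant, it also holds at the levels $t^\circ\pm u$ for $u\le1/(2K^2)$.

The map $t\mapsto\bar g_t$ is nondecreasing. Hence $|\bar f(x^\circ)-t^\circ|>u$ implies $|\bar g_t-g_t^*|\ge u/K$ at $(x^\circ)'$ for one of these two levels. Chebyshev's inequality gives the second bound.

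For $P\asymp h_n^2/\gamma_n^2$ the error is of order $\gamma_n$. In this case $N\asymp n^{3/2}/\log^2n$ for $d=2$, and $N\asymp n^{1+4/(d(d+2))}$ for $d\ge3$. Substitution gives the stated rates. ∎

*Proof of Proposition 1.* Take a smooth $k:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$, with $k(0)=1$. Put
$$f_1(x)=f^*(x)+v^2k\big((x-x^\circ)/v\big).$$
For $0<v\le c$, this function satisfies the assumptions at all points within a fixed distance of $x^\circ$, with a constant $K_1$ that does not depend on $v$. Its boundary at level $t^\circ$ lies below $g^*$ by at least $v^2/K_1$ and at most $K_1v^2$. For one observation, the $\chi^2$ divergence from the original model is at most $Cv^{d+4}$.

(a) Take $v^2=C_2\gamma_n$ with $C_2$ large. Theorem 1, applied in both models, shows that the two expectations of $\hat g$ differ by at least $cv^2$. For $d\le3$ we have $nv^{d+4}\to0$, so the divergence of the samples is at most $Cnv^{d+4}$. Fact 5 gives
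$$\operatorname{Var}\hat g\ge\frac{cv^4}{nv^{d+4}}\ge\frac c{n\gamma_n^{d/2}}.$$

(b) Take $v=cN^{-1/6}$. The divergence of the samples is then at most one, and the two targets differ by at least $cN^{-1/3}$. Apply Fact 5. ∎

*Proof of Theorem 4.* Let $\sigma_n^2=\operatorname{Var}\hat g$, and let $\zeta_p$ be the centered local boundaries divided by $\sigma_n$. Proposition 1 gives $\sigma_n^2\ge cn^{-1/2}/\log n$. By Theorems 2 and 1,
$$\frac{\mathbb E|\zeta_1|^3}{\sqrt P}\le C\sqrt{\frac{\log^3n}P}\to0,\qquad\frac{\sqrt P\,|\mathbb E\hat g-g^*|}{\sigma_n}\le C\sqrt{\frac{P\log^3n}{\sqrt n}}\to0 .$$
The Berry–Esseen inequality shows that $\sqrt P(\bar g-g^*)/\sigma_n$ converges in law to $\mathcal N(0,1)$.

Let $\bar\zeta$ be the mean of the $\zeta_p$. We have $\mathbb E\bar\zeta^2=1/P$. The von Bahr–Esseen inequality applied to $\zeta_p^2-1$ then shows that the sample variance of the $\zeta_p$ tends to one in probability. By Markov's inequality, $P^{-3/2}\sum_p|\zeta_p-\bar\zeta|^3\to0$ in probability.

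Apply the Berry–Esseen inequality conditionally on the data. It shows that $\sqrt P\,r_\beta^\flat/\sigma_n$ tends in probability to the $\beta$-quantile of $|\mathcal N(0,1)|$. The claim follows. All bounds depend on the model only through $K$, so the convergence is uniform. ∎

## Appendix D. Technical results

We use the classical grid approximation of upper sets (Dudley, 1999; see also Han, 2021). Partition $[0,1)^d$ into half-open cells of side $2^{-j}$. For an upper set $U$, let $U_j$ be the union of the cells contained in $U$. Let $W_j$ be the union of the cells outside $U_j$ whose translate by $2^{-j}\mathbf 1$ lies in $U_j$ or outside the cube. Then
$$U_j\subset U\subset U_j\cup W_j,\qquad\operatorname{vol}(W_j)\le d2^{-j},\qquad\log\#\{U_j:U\text{ upper}\}\le C2^{j(d-1)}.\tag{12}$$
Indeed, if a cell meets $U$, then its diagonal successor lies in $U$. Each diagonal chain of cells contains at most one cell of $W_j$. Finally, each of the $2^{j(d-2)}$ planar slices of $U_j$ is determined by a lattice path with $2^{j+1}$ steps.

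**Lemma 6.** Let $\eta$ be a marked Poisson process on a unit cube, with intensity $\Lambda$ and location intensity at most $m$. Suppose that $\mathbb E[e^{c|\phi|}\mid z]\le C$ at every location $z$. Then
$$\mathbb E\sup_{U\text{ upper}}\Big|\int\phi1_U\,d(\eta-\Lambda)\Big|\le C\begin{cases}\sqrt m\,\log(e+m),&d=2,\\ m^{1-1/d},&d\ge3.\end{cases}$$

*Proof.* For $m\le1$, the left side is at most $2\int|\phi|\,d\Lambda\le Cm$. Let $m>1$.

For a set $B$ of volume at most $v$ and for $|\theta|\le c$,
$$\log\mathbb E\exp\Big(\theta\int_B\phi\,d(\eta-\Lambda)\Big)=\int_B(e^{\theta\phi}-1-\theta\phi)\,d\Lambda\le C\theta^2mv .$$
So the expected maximum of the absolute values of $M$ such integrals is at most $C(\sqrt{mv\log2M}+\log2M)$. The same holds with $|\phi|$ in place of $\phi$.

Choose $j_*$ with $2^{j_*}\asymp m^{1/d}$. Decompose $U$ into $U_0$, the increments $U_{j+1}\setminus U_j$ for $j<j_*$, and a remainder contained in $W_{j_*}$. The remainder contributes at most $\int_{W_{j_*}}|\phi|\,d(\eta+\Lambda)$. By (12), the expected supremum is at most
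$$C\sum_{j\le j_*}\Big(\sqrt{m2^{j(d-2)}}+2^{j(d-1)}\Big)+Cm2^{-j_*},$$
which has the stated order. ∎

**Lemma 7.** Fix $\kappa\in(0,1]$ and $|t|\le K+2$. With probability at least $1-C_\kappa e^{-c_\kappa n}$, every maximizer $U$ in (1) and every $x$ with $|x-x^\circ|_\infty\le1/(2K)$ satisfy
$$x\in U\Rightarrow f^*(x)\ge t-\kappa,\qquad x\notin U\Rightarrow f^*(x)\le t+\kappa .$$

*Proof.* Fix $\epsilon>0$ and use (12) with a large fixed $j$. Apply the sub-Gaussian tail bound to the finitely many averages of $(Y_i-t)1_{U_j}(X_i)$ and $|Y_i-t|1_{W_j}(X_i)$. With probability at least $1-C_\epsilon e^{-c_\epsilon n}$, the objective in (1) divided by $n$ is within $\epsilon$ of its mean for all upper sets. On this event every maximizer satisfies
$$\int_{U\triangle\{f^*>t\}}|f^*-t|\,\pi\le2\epsilon .$$
If either implication fails at $x$, then a cube of side $c\kappa$ just above or just below $x$ lies in this symmetric difference, and $|f^*-t|\ge\kappa/2$ on it. This is impossible when $\epsilon$ is a small multiple of $\kappa^{d+1}$. ∎

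## Appendix E. Tools

**Fact 1 (Isotonic projection; Robertson et al., 1988, Chapter 1).** Each fitted value is nondecreasing in each response, and $\sum_i\hat f(X_i)=\sum_iY_i$. The residuals $Y_i-\hat f(X_i)$ have nonpositive sum over every upper set, and zero sum over every set $\{\hat f>t\}$. Consequently $\{\hat f>t\}$ solves (1), and every maximizer contains all the design points of this set.

**Fact 2 (Mecke formula; Last and Penrose, 2017, Theorem 4.1).** Let $\eta$ be a Poisson process with intensity $\Lambda$. Whenever either side is absolutely convergent,
$$\mathbb E\sum_{\zeta\in\eta}G(\zeta,\eta)=\int\mathbb E\,G(\zeta,\eta+\delta_\zeta)\,\Lambda(d\zeta).$$

**Fact 3 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $G$ be a square-integrable function of independent variables, and let $G_j$ be a function of all of them except the $j$-th. Then $\operatorname{Var}G\le\sum_j\mathbb E(G-G_j)^2$.

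**Fact 4 (Berry–Esseen and von Bahr–Esseen).** Let $\zeta_1,\dots,\zeta_P$ be centered and i.i.d. If they have unit variance, the Kolmogorov distance between the law of $P^{-1/2}\sum_p\zeta_p$ and $\mathcal N(0,1)$ is at most $\mathbb E|\zeta_1|^3/\sqrt P$. In general, $\mathbb E|\sum_p\zeta_p|^{3/2}\le2P\,\mathbb E|\zeta_1|^{3/2}$.

**Fact 5 (Chapman–Robbins and Le Cam).** Every statistic $G$ satisfies
$$(\mathbb E_1G-\mathbb E_0G)^2\le\chi^2(\mathbb P_1\|\mathbb P_0)\operatorname{Var}_0G .$$
If $\chi^2(\mathbb P_1\|\mathbb P_0)\le1$, then $\max_{i\in\{0,1\}}\mathbb E_i(G-\theta_i)^2\ge(\theta_1-\theta_0)^2/16$ for all real $\theta_0,\theta_1$.
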